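\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Haar}{{\sf H}_{\mathcal{K}}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Prob}{Prob}

\begin{document}

\title{A Volume Proof of the Lower-Tail Bound for\\ Generic Entanglement Entropy in a Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nakata and Murao showed that a Haar random state in a $D$-dimensional subspace of a finite bipartite system rarely has entanglement entropy much below $\bar S$, the negative logarithm of its average purity. Their proof rests on Levy's lemma and on a Lipschitz estimate for the von Neumann entropy. We give a short proof that needs neither. By the Cauchy--Schwarz and Jensen inequalities, the set of weakly entangled states has small mean width. By Urysohn's inequality, whose brief proof we include, it then has small volume. The outcome is that, for every $t\geq 0$, the entropy is at most $t$ bits with probability at most $[(t+6)/(\bar S+6)]^{D}$. This implies the theorem of Nakata and Murao with a better constant. For the whole Hilbert space and for the permutation-symmetric subspace, the exponent is asymptotically optimal when $t$ is a fixed fraction of $\bar S$ and $\bar S\to\infty$.
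\end{abstract}

\section{Introduction}

Random pure states serve as a model of complex quantum systems and as a source of examples in quantum information theory. In both roles, what matters most is their large entanglement, usually referred to as \emph{generic entanglement}. Early work on the subject dealt with averages~\cite{Lubkin,Page}. Hayden, Leung, and Winter then proved an exponential tail bound for the entanglement entropy that holds in finite dimension~\cite{HLW}. Asymptotic large-deviation rates in the whole Hilbert space have since been obtained from random matrix theory~\cite{NMV} and from Sanov's theorem~\cite{Wakakuwa}.

A conservation law or a symmetry confines the state to a subspace. Popescu, Short, and Winter studied reduced states in this setting~\cite{PSW}. Nakata and Murao gave a lower-tail bound on the entanglement entropy for an arbitrary subspace, and applied it to axial, permutation, and translation symmetries~\cite{NM}. The only proof of their bound that we know combines a calculation of the average purity with two substantial inputs from Ref.~\cite{HLW}: Levy's lemma, and an estimate of the Lipschitz constant of the entropy. Simplifications are known for related problems on the minimum entanglement of a \emph{random} subspace, through Schatten norms and Dvoretzky's theorem~\cite{ASW} or through moments~\cite{Harrow}. They do not address the von Neumann entropy in a prescribed subspace.

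In this paper, we prove the theorem of Nakata and Murao without either input. We do not ask how the entropy fluctuates around its mean. We ask instead how well a random state can be approximated by a weakly entangled one. An elementary inequality bounds the overlap of two states by the entropy of the first and the \emph{purity} of the second. The average purity therefore controls the mean width of the set of weakly entangled states, and hence its volume. No parameter has to be optimized. The resulting bound is also stronger: its exponent is linear, rather than quadratic, in the relative entropy deficit.

Several ingredients are borrowed. The purity calculation is that of Ref.~\cite{PSW}. The step from width to volume is Urysohn's inequality~\cite{Urysohn}, a familiar tool for sets of mixed states~\cite{SWZ}. We prove it by Cabr\'e's method, in the anisotropic form that he credits to McCann~\cite[Sections 3 and 4]{Cabre}. Deriving deviation bounds from inequalities of Brunn--Minkowski type is also a known idea~\cite{Maurey,ABV}. Our overlap inequality uses the eigenbasis of one reduced state, as in Ref.~\cite{HLW}, and the weighted Cauchy--Schwarz inequality behind Alberti's formula for the fidelity~\cite{Alberti}. A relative of it for R\'enyi entropies is due to van Dam and Hayden~\cite{vDH}. What we have not found in the literature is the overlap inequality itself, Equation~\eqref{Eq:Overlap}, and the tail bound to which it leads.

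We fix notation in Section~\ref{S:Prel} and recall the known theorem in Section~\ref{S:Known}. The entire proof is in Section~\ref{S:Main}. Section~\ref{S:Sharp} examines the sharpness of the bound in two examples, and Section~\ref{S:Summary} closes the paper.

\section{Preliminaries}\label{S:Prel}

Let $\Lambda=A\bar A$ be a system of $n=n_A+n_{\bar A}$ qudits, with Hilbert space $\cH^\Lambda=(\mathbb{C}^d)^{\otimes n}$. For a unit vector $\ket{\phi}$, we write $\phi=\ket{\phi}\bra{\phi}$ and $\phi^A=\tr_{\bar A}\phi$. The function $\log$ has base $2$, while $\ln$ and $\exp$ have base $e$.

\subsection{Random States, Entanglement Entropy, and Purity}

The \emph{entanglement entropy} and the \emph{purity} of $\ket{\phi}$ are
\begin{equation}
E_A(\ket{\phi}):=-\tr[\phi^A\log\phi^A],\qquad P(\ket{\phi}):=\tr[(\phi^A)^2].
\end{equation}
Let $\cK\subset\cH^\Lambda$ be a subspace of dimension $D\geq1$, with projection $\Pi$. We write $\ket{\phi}\sim\Haar$ when $\ket{\phi}$ is uniform on the unit sphere of $\cK$. All probabilities and averages refer to this distribution. We denote by $R$ the largest rank of $\phi^A$ over $\ket{\phi}\in\cK$. With $\Omega^A:=\tr_{\bar A}\Pi/D$ and $\Omega^{\bar A}:=\tr_A\Pi/D$, we put
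\begin{equation}\label{Eq:Sbar}
\bar S:=-\log\bigl[\tr(\Omega^A)^2+\tr(\Omega^{\bar A})^2\bigr]-\log\Bigl[1-\frac{1}{D+1}\Bigr].
\end{equation}

On two copies of $\Lambda$, let $\mathbb{F}_A$ and $\mathbb{F}_{\bar A}$ swap the copies of $A$ and of $\bar A$. By Schur's lemma, $\Ex[\phi\otimes\phi]$ is the normalized projection onto the symmetric part of $\cK\otimes\cK$~\cite{PSW,Harrow}:
\begin{equation}\label{Eq:Schur}
\Ex[\phi\otimes\phi]=\frac{(\Pi\otimes\Pi)(I+\mathbb{F}_A\mathbb{F}_{\bar A})}{D(D+1)}.
\end{equation}

\subsection{Two Facts from Calculus}

We use the following textbook facts about $\mathbb{R}^m$, $m\geq2$.
\begin{enumerate}
\item[(i)] On the unit sphere, every real polynomial equals a finite sum $\sum_{j\geq0}h_j$, where $h_j$ is a harmonic polynomial, homogeneous of degree $j$. The constant $h_0$ is its average over the sphere~\cite[Chapter 5]{ABR}.
\item[(ii)] If $T:\mathbb{R}^m\to\mathbb{R}^m$ is smooth and $\Gamma$ is compact, then $\vol T(\Gamma)\leq\int_\Gamma|\det T'|$, whether or not $T$ is injective~\cite[Section 3.3]{EG}.
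\end{enumerate}

\section{Generic Entanglement from Levy's Lemma}\label{S:Known}

Our aim is to reprove the following statement.

\begin{Theorem}[Theorem 2 in Ref.~\cite{NM}]\label{Thm:NM}
Let $\cK\subset\cH^\Lambda$ be any subspace with $R\geq2$. For every $\epsilon>0$,
\begin{equation}\label{Eq:NM}
\Prob_{\ket{\phi}\sim\Haar}\bigl[E_A(\ket{\phi})\geq\bar S-\epsilon\bigr]
>1-\exp\biggl[-\frac{(D+1)\epsilon^2}{72\pi^3\ln2\,(\ln R)^2}\biggr].
\end{equation}
\end{Theorem}

The condition $R\geq2$ only ensures that the right-hand side is defined. If $R=1$, then $E_A=\bar S=0$ and the event is certain. Note also that the statement with entropies in bits implies the one with entropies in nats.

The proof in Ref.~\cite{NM} shows that $\Ex E_A\geq\bar S$, and quotes the concentration of $E_A$ around its mean. Two results stand behind that quotation. One is Levy's lemma for Lipschitz functions on the sphere~\cite[Lemma III.1]{HLW}, usually derived from spherical isoperimetry or Gaussian concentration. The other is the Lipschitz estimate~\cite[Lemma III.2]{HLW}. It is obtained by differentiating the entropy of a measurement outcome, maximizing the gradient with Lagrange multipliers, and transferring the result to the von Neumann entropy. As stated there, the concentration bound around the mean has a prefactor $2$, and the Lipschitz estimate involves $\dim\cH^A\geq3$ in place of $R$. Some further adjustment is thus needed to reach Equation~\eqref{Eq:NM}. None of these steps occurs below.

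\section{Volume of the Weakly Entangled States in a Subspace}\label{S:Main}

We obtain Theorem~\ref{Thm:NM} from a bound in which $R$ does not appear.

\begin{Theorem}\label{Thm:Main}
Let $\cK\subset\cH^\Lambda$ be any subspace of dimension $D\geq1$. For every $t\geq0$,
\begin{equation}\label{Eq:Main}
\Prob_{\ket{\phi}\sim\Haar}\bigl[E_A(\ket{\phi})\leq t\bigr]\leq\biggl(\frac{t+6}{\bar S+6}\biggr)^{D}.
\end{equation}
In particular, for every $\epsilon>0$,
\begin{equation}\label{Eq:Linear}
\Prob_{\ket{\phi}\sim\Haar}\bigl[E_A(\ket{\phi})\leq\bar S-\epsilon\bigr]\leq\exp\biggl[-\frac{D\epsilon}{\bar S+6}\biggr].
\end{equation}
\end{Theorem}

The only purpose of the number $6$ is to make the function
\begin{equation}
g(x):=\frac{1}{6-2\log x},\qquad g(0):=0,
\end{equation}
increasing and concave on $[0,1]$. Indeed, $g$ is a positive multiple of $1/L$ with $L=\ln(8/x)>2$, and $(1/L)''=(2-L)/(x^2L^3)<0$.

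\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
\emph{Overlap.} We first show that any two unit vectors satisfy
\begin{equation}\label{Eq:Overlap}
|\braket{\phi}{\psi}|^2\leq\bigl(E_A(\ket{\phi})+6\bigr)\,g\Bigl(\sqrt{P(\ket{\psi})}\Bigr).
\end{equation}
Let $\{\ket{a_i}\}$ be an orthonormal eigenbasis of $\phi^A$ with eigenvalues $p_i$, and let $\ket{\phi}=\sum_{p_i>0}\sqrt{p_i}\ket{a_i}\ket{b_i}$ be the Schmidt decomposition. The numbers $q_i:=\bra{a_i}\psi^A\ket{a_i}$ form a probability distribution, with $|\braket{a_ib_i}{\psi}|^2\leq q_i$ and $\sum_iq_i^2\leq P(\ket{\psi})$. The Cauchy--Schwarz and Jensen inequalities give
\begin{align}
|\braket{\phi}{\psi}|^2\leq\Bigl(\sum_i\sqrt{p_iq_i}\Bigr)^2
&\leq\Bigl(\sum_{p_i>0}p_i(6-\log p_i)\Bigr)\Bigl(\sum_iq_i\,g(\sqrt{p_i})\Bigr)\nonumber\\
&\leq\bigl(E_A(\ket{\phi})+6\bigr)\,g\Bigl(\sum_iq_i\sqrt{p_i}\Bigr).
\end{align}
Since $\sum_iq_i\sqrt{p_i}\leq(\sum_iq_i^2)^{1/2}$, Equation~\eqref{Eq:Overlap} follows.

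\emph{Width.} We next average over $\ket{\psi}\sim\Haar$. From $P(\ket{\psi})=\tr[(\psi\otimes\psi)\mathbb{F}_A]$ and Equation~\eqref{Eq:Schur},
\begin{equation}\label{Eq:Purity}
\Ex P=\frac{\tr[(\Pi\otimes\Pi)(\mathbb{F}_A+\mathbb{F}_{\bar A})]}{D(D+1)}
=\frac{D}{D+1}\bigl[\tr(\Omega^A)^2+\tr(\Omega^{\bar A})^2\bigr]=2^{-\bar S}.
\end{equation}
Let $\cL$ be the compact set of unit vectors in $\cK$ with $E_A\leq t$. We may assume that it is not empty, and define the continuous function $w(\ket{\psi}):=\max_{\ket{\phi}\in\cL}|\braket{\phi}{\psi}|$. As $x\mapsto g(\sqrt x)$ is concave, Equations~\eqref{Eq:Overlap} and~\eqref{Eq:Purity} yield
\begin{equation}\label{Eq:Width}
(\Ex w)^2\leq\Ex[w^2]\leq(t+6)\,g\bigl(\sqrt{\Ex P}\bigr)=\frac{t+6}{\bar S+6}.
\end{equation}

\emph{Volume.} It remains to prove Urysohn's inequality in the form
\begin{equation}\label{Eq:Urysohn}
\Prob[\cL]\leq(\Ex w)^{2D}.
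\end{equation}
Identify $\cK$ with $\mathbb{R}^m$, where $m=2D$ and $x\cdot y={\rm Re}\braket{x}{y}$, and let $B$ be the closed unit ball. The cone $C:=\{rx: x\in\cL,\ 0\leq r\leq1\}$ has volume $\Prob[\cL]\vol B$. Given $\delta>0$, the Weierstrass theorem provides a real polynomial $h$ with $w<h<w+\delta$ on the sphere. Decompose it as in (i), and define the polynomial
\begin{equation}
u(y):=\frac{h_0}{2}|y|^2+\sum_{j\geq1}\frac{h_j(y)}{j}.
\end{equation}
Then $\Delta u=mh_0$ everywhere and, by homogeneity, $y\cdot\nabla u(y)=h(y)$ for $|y|=1$.

Let $z\in C$. On the sphere, the function $y\mapsto u(y)-z\cdot y$ has outward derivative $h(y)-z\cdot y\geq h(y)-w(y)>0$. Its minimum over $B$ is therefore attained at an interior point, where $\nabla u=z$ and the Hessian $\nabla^2u$ is positive semidefinite. Hence $C\subset\nabla u(\Gamma)$ for $\Gamma:=\{y\in B:\nabla^2u(y)\geq0\}$. By (ii) and the arithmetic--geometric mean inequality for the eigenvalues of the Hessian,
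\begin{equation}
\vol C\leq\int_\Gamma\det\nabla^2u\leq\int_\Gamma\Bigl(\frac{\Delta u}{m}\Bigr)^m\leq h_0^m\vol B\leq(\Ex w+\delta)^m\vol B.
\end{equation}
Letting $\delta\to0$ proves Equation~\eqref{Eq:Urysohn}.

Equations~\eqref{Eq:Width} and~\eqref{Eq:Urysohn} give Equation~\eqref{Eq:Main}. For $\epsilon\leq\bar S$, Equation~\eqref{Eq:Linear} follows by taking $t=\bar S-\epsilon$ and using $1-x\leq e^{-x}$. For $\epsilon>\bar S$, the event is empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:NM}]
We may assume $\epsilon\leq\bar S$, as the event is otherwise certain. Since $P\geq1/R$ on $\cK$, Equation~\eqref{Eq:Purity} gives $\epsilon\leq\bar S\leq\log R$. Also $\log R\geq1$ and $D\geq(D+1)/2$, so that
\begin{equation}
\frac{D\epsilon}{\bar S+6}\geq\frac{D\epsilon}{7\log R}\geq\frac{(D+1)\epsilon^2}{14(\log R)^2}>\frac{(D+1)\epsilon^2}{30(\ln R)^2}.
\end{equation}
Thus Equation~\eqref{Eq:Linear} implies Equation~\eqref{Eq:NM}, even with $30$ in place of $72\pi^3\ln2\approx1547$.
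\end{proof}

\section{Sharpness with and without Permutation Symmetry}\label{S:Sharp}

We now check how much the argument loses. In this section, $d\geq2$ and $1\leq n_A\leq n_{\bar A}$.

We begin with $\cK=\cH^\Lambda$ and put $N=d^{n_A}$. Both $\Omega^A$ and $\Omega^{\bar A}$ are maximally mixed, so $\log N-\log(1+d^{2n_A-n})\leq\bar S\leq\log N$. Equation~\eqref{Eq:Linear} gives, for every $\epsilon>0$,
\begin{equation}
\Prob\Bigl[E_A\leq\log N-\frac{d^{2n_A-n}}{\ln2}-\epsilon\Bigr]\leq\exp\biggl[-\frac{d^n\epsilon}{\log N+6}\biggr].
\end{equation}
In the nontrivial range $\epsilon\leq\log N$, the exponent is at least $d^n\epsilon^2/(7(\log N)^2)$ in absolute value. We thereby also recover Theorem III.3 of Ref.~\cite{HLW}, whose constant is $8\pi^2\ln2$ in place of $7$.

We next take $\cK$ to be the permutation-symmetric subspace and put $N=\binom{n_A+d-1}{d-1}$, the dimension of the symmetric subspace of $A$. As observed in Ref.~\cite{NM}, the states $\Omega^A$ and $\Omega^{\bar A}$ are maximally mixed on the respective symmetric subspaces. This follows from Schur's lemma, since they are supported there and are invariant under applying the same unitary to every qudit.

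In both examples, $R\leq N$, $\log N-1\leq\bar S\leq\log N$, and $\cK$ contains the product state $\ket{0}^{\otimes n}$. For $0\leq x\leq1$, the squared overlap of a random state with this vector is at least $1-x$ with probability exactly $x^{D-1}$. In that event, $\phi^A$ has an eigenvalue of at least $1-x$, and so $E_A\leq1+x\log N$. Together with Theorem~\ref{Thm:Main}, this shows that
\begin{equation}
\biggl(\frac{t-1}{\log N}\biggr)^{D-1}\leq\Prob[E_A\leq t]\leq\biggl(\frac{t+6}{\log N+5}\biggr)^{D}
\qquad(1\leq t\leq\log N).
\end{equation}
Consequently, for each fixed $\gamma\in(0,1)$,
\begin{equation}
\Prob[E_A\leq\gamma\bar S]^{1/D}\longrightarrow\gamma\qquad\text{as }N\to\infty .
\end{equation}
The exponent in Equation~\eqref{Eq:Main} is therefore asymptotically exact for these two families in this regime. The lower bound comes from a single large eigenvalue, the mechanism known from the weakly entangled phase in Ref.~\cite{NMV}.

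\section{Summary and Discussions}\label{S:Summary}

We have derived the lower-tail bound of Nakata and Murao from an overlap inequality, the average purity, and a change of variables. Neither Levy's lemma nor a Lipschitz estimate for the entropy was needed. The argument replaces an exponent of order $D\epsilon^2/(\log R)^2$ by $D\epsilon/(\bar S+6)$. Section~\ref{S:Main} makes no use of the qudit structure, so the result holds for any finite-dimensional bipartite system.

Like Theorem~\ref{Thm:NM}, our bound concerns deviations below $\bar S$. It does not give the two-sided concentration around $\Ex E_A$ that Levy's lemma provides. The distinction matters when the entanglement spectrum is far from flat, because $\bar S$ can then be much smaller than $\Ex E_A$. We leave open whether an equally short width estimate, starting from a quantity other than the purity, gives sharp exponents for such subspaces.

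\begin{thebibliography}{99}

\bibitem{Lubkin} E. Lubkin, Entropy of an $n$-system from its correlation with a $k$-reservoir, J. Math. Phys. \textbf{19}, 1028 (1978).

\bibitem{Page} D. N. Page, Average entropy of a subsystem, Phys. Rev. Lett. \textbf{71}, 1291 (1993).

\bibitem{HLW} P. Hayden, D. W. Leung, and A. Winter, Aspects of generic entanglement, Commun. Math. Phys. \textbf{265}, 95 (2006); arXiv:quant-ph/0407049.

\bibitem{NMV} C. Nadal, S. N. Majumdar, and M. Vergassola, Statistical distribution of quantum entanglement for a random bipartite state, J. Stat. Phys. \textbf{142}, 403 (2011).

\bibitem{Wakakuwa} E. Wakakuwa, Exact exponent for atypicality of random quantum states, arXiv:2311.02534.

\bibitem{PSW} S. Popescu, A. J. Short, and A. Winter, The foundations of statistical mechanics from entanglement: Individual states vs.\ averages, arXiv:quant-ph/0511225.

\bibitem{NM} Y. Nakata and M. Murao, Generic entanglement entropy for quantum states with symmetry, Entropy \textbf{22}, 684 (2020); arXiv:1409.5284. We follow the numbering of the revised version with this title.

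\bibitem{ASW} G. Aubrun, S. Szarek, and E. Werner, Non-additivity of R\'enyi entropy and Dvoretzky's theorem, arXiv:0910.1189; Hastings' additivity counterexample via Dvoretzky's theorem, arXiv:1003.4925.

\bibitem{Harrow} A. W. Harrow, The church of the symmetric subspace, arXiv:1308.6595.

\bibitem{Urysohn} P. Urysohn, Mean width and volume of convex bodies in $n$-dimensional space (in Russian), Mat. Sb. \textbf{31}, 477 (1924).

\bibitem{SWZ} S. J. Szarek, E. Werner, and K. \.Zyczkowski, How often is a random quantum state $k$-entangled?, arXiv:1010.1485.

\bibitem{Cabre} X. Cabr\'e, Isoperimetric, Sobolev, and eigenvalue inequalities via the Alexandroff-Bakelman-Pucci method: a survey, arXiv:1507.04563.

\bibitem{Maurey} B. Maurey, Some deviation inequalities, Geom. Funct. Anal. \textbf{1}, 188 (1991).

\bibitem{ABV} J. Arias-de-Reyna, K. Ball, and R. Villa, Concentration of the distance in finite dimensional normed spaces, Mathematika \textbf{45}, 245 (1998).

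\bibitem{Alberti} P. M. Alberti, A note on the transition probability over $C^*$-algebras, Lett. Math. Phys. \textbf{7}, 25 (1983).

\bibitem{vDH} W. van Dam and P. Hayden, R\'enyi-entropic bounds on quantum communication, arXiv:quant-ph/0204093.

\bibitem{ABR} S. Axler, P. Bourdon, and W. Ramey, \emph{Harmonic Function Theory}, 2nd ed. (Springer, 2001).

\bibitem{EG} L. C. Evans and R. F. Gariepy, \emph{Measure Theory and Fine Properties of Functions} (CRC Press, 1992).

\end{thebibliography}

\end{document}
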